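# Empirical Bayes linear regression under finitely many design conditions: Invisible cumulants and sharp sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the model $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$ with an $n\times p$ design, Gaussian noise of known variance, and i.i.d. coefficients from an unknown 1-subgaussian prior. Fan, Shen, Wang and Wu showed that the prior can be learned from $n\ge p^{1-o(1)}$ observations. They require lower bounds on the power sums $A_j=\sum_{i,s}(\mathbf X^\top\mathbf X)_{is}^j$ for all $j\le k_0$, with $k_0\to\infty$.

We determine what is possible for fixed $k_0$, in the worst case over designs satisfying their conditions with a small enough constant. For $k_0=2$, no sample size suffices. For $k_0\ge3$, let $k$ be the largest odd integer not exceeding $k_0$. Then the entire prior is consistently estimable if and only if
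$$n\ \ge\ p/(\log p)^{1-1/k+o(1)}.$$
When $n\ge p/(\log p)^{o(1)}$, the minimax Wasserstein-1 risk is $(\log p)^{-k/(2k+4)+o(1)}$. Thus three scalar conditions on the design permit nonparametric estimation from a sublinear sample, even when higher cumulants of the prior cancel from the model. We do not prove that our estimator is computationally efficient.

## 1 Introduction

Empirical Bayes methods learn the distribution of many latent parameters from the data. In the linear model
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \beta_1,\dots,\beta_p\overset{\rm iid}\sim g,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2\mathbf I_n),$$
the design $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]$ mixes the parameters before they are observed. The prior $g$ must therefore be separated from rescaled copies of itself as well as from the noise.

Fan, Shen, Wang and Wu [FSWW26] solve this problem by a recursive method of moments, EBMoM. Their estimate of the $j$th moment divides by
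$$A_j=\sum_{i,s=1}^pH_{is}^j,\qquad \mathbf H=\mathbf X^\top\mathbf X,$$
and they assume that $A_1,\dots,A_{k_0}$ are large (Assumption 1 below). If $k_0\to\infty$, they obtain consistency for $n\ge p^{1-o(1)}$, which they show is optimal. For $n\asymp p$ their error bound is $(\log p)^{-1/4+o(1)}$, and it needs $k_0\ge(\log p)^{1/2-o(1)}$.

It may seem that a growing number of conditions is unavoidable. If $A_j=0$, the $j$th cumulant of $g$ enters none of the cumulants of $\mathbf y$, and finitely many cumulants do not determine a distribution. This raises the question:

> *Can the whole prior be learned when only finitely many of the design conditions hold, and if so, from how many samples?*

We answer it for subgaussian priors and known $\sigma$. Fix $k_0\ge3$ and let $k$ be the largest odd integer not exceeding $k_0$. The lower bounds below are for the worst design satisfying Assumption 1 with constant $c_0\le1/40$.

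1. We construct an estimator that is consistent for every such design when $n\ge p/(\log p)^{1-1/k+o(1)}$. For $k_0=3$ the threshold is $p/(\log p)^{2/3+o(1)}$.
2. We prove that this threshold is sharp. If $n\le p/(\log p)^{1-1/k+\epsilon}$, there are designs under which a fixed asymmetric prior cannot be distinguished from its mirror image. For $k_0=2$ this happens at every sample size.
3. For $n\ge p/(\log p)^{o(1)}$, we show that the minimax risk is $(\log p)^{-k/(2k+4)+o(1)}$. Already for $k_0=3$ the exponent is $3/10$. This improves on the exponent $1/4$ of [FSWW26] under a weaker assumption on the design.

In particular, no fixed $k_0$ gives the sample complexity $p^{1-o(1)}$ in general. We also show that $k_0=3$ does give it when all columns have the same norm.

### 1.1 Related work

**Prior estimation in linear models.** Likelihood methods are analyzed in [MSS23, FGSW23] when $n$ is at least of order $p$, and in [LD26] for parametric priors. Han and Zhang [HZ26] treat designs of full column rank by reduction to a correlated sequence model. For well-conditioned designs they obtain the rate $(\log p)^{-1/2}$ familiar from Gaussian deconvolution [DM13]. In contrast, our assumption allows the cumulants of many orders to cancel exactly. Sums of entrywise powers also appear in classical cumulant estimation from regression residuals [MP87].

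**Linear forms.** The question of what a linear form in i.i.d. variables reveals about their common law goes back to Marcinkiewicz [Mar39] and Linnik; see [KLR73, Bel03]. The last step in the proof of Proposition 2 deduces small cumulants from a zero-free disc, as in quantitative versions of Marcinkiewicz's theorem [MS19, EF21]. Here no zero-free disc is assumed. We show instead that the zeros of two moment generating functions nearly cancel.

**Techniques.** We use Appell polynomials [AT87], interpolation in the style of Turán's power sum method [Tur84], and the Blaschke product argument for the Müntz–Szász theorem [Rud87, Ch. 15]. Finite point sets are separated by a random projection, as in [DWYZ23]. The moment-matching bound for total variation is standard [WY20].

### 1.2 Notations

Throughout,
$$N=n\wedge p,\qquad B=p/N,\qquad L=\log p,\qquad J=\lfloor L/(\log L)^2\rfloor .$$
Note that $L^{CJ}=p^{o(1)}$ for every constant $C$. Constants $c,C$ may depend on $c_0,k_0$ and may change between lines. We take $p$ to be large.

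Let $\mathcal G$ be the class of laws with $\mathbb Ee^{t(\beta-\mathbb E\beta)}\le e^{t^2/2}$ for all real $t$, and let $\mathcal G_0$ consist of its centered members. The normalized cumulants $\lambda_j=\lambda_j(g)$ are defined by $\log\mathbb Ee^{z\beta}=\sum_{j\ge1}\lambda_jz^j$ near zero. Tensors carry the Frobenius norm. Put
$$\mathbf K_j=\sum_s\mathbf x_s^{\otimes j},\qquad S_{i,j}=\langle\mathbf K_j,\mathbf x_i^{\otimes j}\rangle=\sum_sH_{is}^j ,$$
so that $A_j=\|\mathbf K_j\|^2=\sum_iS_{i,j}$.

### 1.3 Organization

Section 2 presents the estimator and its guarantees. Section 3 gives the lower bounds, and Section 4 lists open questions. The upper and lower bounds are proved in Sections 5 and 6.

## 2 Method of moments with invisible cumulants

### 2.1 Construction of the estimator

Divide $\mathbf y,\mathbf X,\sigma$ by $\|\mathbf X\|_{\rm op}$. From now on, $\|\mathbf X\|_{\rm op}=1$.

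**Step 1: Cumulants.** For $j=1,\dots,2J$ in turn, let $\hat\lambda_j$ solve
$$[z^j]\ \sum_{i=1}^p\exp\Big(z\,\mathbf x_i^\top\mathbf y-\tfrac12\sigma^2\|\mathbf x_i\|^2z^2-\sum_{r\le j}\hat\lambda_rS_{i,r}z^r\Big)=0, \tag{1}$$
where $[z^j]$ extracts a Taylor coefficient. This equation is affine in $\hat\lambda_j$, with slope $-A_j$. If $A_j=0$, set $\hat\lambda_j=0$.

**Step 2: The prior.** Let $\tilde g$ minimize
$$\max_{2\le j\le2J}L^{-3j}\sqrt{A_j}\,|\lambda_j(g')-\hat\lambda_j|$$
over $g'\in\mathcal G_0$, and let $\hat g$ be $\tilde g$ shifted by $\hat\lambda_1$. A measurable minimizer exists because $\mathcal G_0$ is weakly compact and cumulants are continuous on it.

The triangular structure of (1) and the projections $\mathbf x_i^\top\mathbf y$ are taken from EBMoM. The difference is that an error in $\hat\lambda_r$ enters later equations only through its product with $\mathbf K_r$. A cumulant that the design hides therefore does not spoil the later estimates.

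### 2.2 Statistical guarantees

The following is Assumption 2 of [FSWW26], in our normalization.

**Assumption 1 (Design matrix).** For given $c_0\in(0,1)$ and $k_0\ge2$,
$$\sigma\le1/c_0,\qquad A_1\ge c_0N,\qquad A_2\ge c_0N,\qquad A_j\ge p\,(c_0/B)^j\quad(3\le j\le k_0).$$

Whenever $k_0\ge 3$, we write $k$ for the largest odd integer not exceeding $k_0$.

**Theorem 1.** *Let Assumption 1 hold with $k_0\ge3$, and let $g\in\mathcal G$.*

*(a) For $p\ge p_0(c_0,k_0)$,*
$$\mathbb EW_1(\hat g,g)\le C\left(\frac{B^{k/(k-1)}(\log\log p)^4}{\log p}\right)^{k/(2k+4)}.$$

*(b) If $\epsilon>0$, $B\le(\log p)^{1-1/k+\epsilon}$ and $p\ge p_0(c_0,k_0,\epsilon)$, then $\mathbb EW_1(\hat g,g)\le C\epsilon^{k/(2k+4)}$.*

Call an order $j$ *visible* if $A_j\ge\sqrt p$, and *invisible* otherwise. Visible cumulants of order at most $2J$ are estimated very accurately. Theorem 1 rests on two deterministic facts. The first is that one long run of consecutive cumulants, together with the first few, nearly determines a subgaussian law. The run may lie arbitrarily far out.

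**Proposition 2.** *Let $r\ge3$, $q\ge1$ and $h\ge q(\log q)^2$ be integers. Suppose that $g_0,g_1\in\mathcal G_0$ satisfy $|\lambda_j(g_1)-\lambda_j(g_0)|\le q^{-j}$ for $j<r$ and for $h<j\le h+q$. Then*
$$W_1(g_0,g_1)\le C_r\,q^{-1/2+1/r}.$$

The second is that a design with one large odd power sum cannot have many invisible orders.

**Proposition 3.** *Let $\|\mathbf X\|_{\rm op}\le1$, fix an odd $k\ge3$, and let $\mathcal I$ be the set of invisible odd orders $j\le2J$.*

*(a) Let $1\le a^{-2}\le J/(\log L)^2$ and $p\ge p_0(k)$. If $|\mathcal I\cap(J,2J]|\ge600a^{-2}$, then $A_k\le4p\,a^{2k-2}$.*

*(b) Fix $q\ge1$ and let $p\ge p_0(k,q)$. If $\mathcal I$ meets $(h,h+q]$ for every integer $h\in[q(\log q)^2,\,2J-q]$, then $A_k\le p\,L^{-(k-1)-1/(2q)}$.*

For columns of equal norm, much more is true.

**Proposition 4.** *Let Assumption 1 hold with $k_0=3$, and suppose that all columns of $\mathbf X$ have the same norm. Then $A_j\ge p\,(c_0/(2B))^{4j}$ for every $j\ge2$. Moreover, $\sup_{g\in\mathcal G}\mathbb EW_1(\hat g,g)\to0$ whenever $p\to\infty$ and $n\ge p^{1-o(1)}$.*

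## 3 Lower bounds and sharp sample complexity

In all our examples $\sigma=1$, and the nonzero rows of $\mathbf X$ are unit vectors with disjoint supports. Then $\|\mathbf X\|_{\rm op}=1$, the responses are independent, and
$$A_j=\sum_{\text{rows }\mathbf v}\Big(\sum_sv_s^j\Big)^2. \tag{2}$$
For instance, the row $(1,-1)/\sqrt2$ contributes to every even power sum, yet it cannot distinguish a prior from its mirror image.

Assumption 1 forces us to add rows that reveal the odd orders up to $k$. By Proposition 2, two fixed distinct priors with the same mean and variance differ somewhere in every sufficiently long run of high-order cumulants. We choose priors whose cumulants differ only at the odd multiples of an integer $q$. A row with $O(\log p)$ entries can cancel all of these that the noise does not already conceal. There is room for about $p/\log p$ such rows, and together they give $A_k\approx p/(\log p)^{k-1}$. Equating this with $pB^{-k}$ yields the threshold.

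**Theorem 5.** *Let $c_0\le1/40$ and $N\to\infty$. Suppose that either*

*(a) $k_0=2$; or*

*(b) $k_0\ge3$ is fixed and $B\ge(\log p)^{1-1/k+\epsilon}$ for a fixed $\epsilon>0$.*

*Then there exist distinct priors $g_+,g_-\in\mathcal G_0$, which are mirror images and do not depend on $n,p$, and designs satisfying Assumption 1 for all large $N$, such that $\mathrm{TV}(P_{g_+}(\mathbf y),P_{g_-}(\mathbf y))\to0$.*

Canceling a single cumulant does not prevent consistency, but it limits the rate.

**Theorem 6.** *Let $c_0\le1/40$ and $k_0\ge3$. For all $n,p$ with $N$ sufficiently large, there is a design satisfying Assumption 1 for which*
$$\inf_{\hat g}\sup_{g\in\mathcal G}\mathbb EW_1(\hat g,g)\ge c\,(\log p)^{-k/(2k+4)}.$$

Let $\mathcal R(n,p)$ be the supremum of this minimax risk over all $(\mathbf X,\sigma)$ satisfying Assumption 1. Theorems 1, 5 and 6, with Le Cam's two-point bound, give the following.

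**Corollary 7.** *Fix $c_0\le1/40$ and $k_0\ge3$, and let $N\to\infty$. Then*
$$\mathcal R(n,p)\to0\quad\Longleftrightarrow\quad\limsup\frac{\log(p/n)}{\log\log p}\le1-\frac1k .$$
*If $n\ge p/(\log p)^{o(1)}$, then $\mathcal R(n,p)=(\log p)^{-k/(2k+4)+o(1)}$.*

## 4 Discussion

**Intermediate sample sizes.** For $n=p/(\log p)^\alpha$ with $0<\alpha<1-1/k$, Theorems 1 and 6 place the risk between two different powers of $1/\log p$. We have not determined the exponent in this range.

**Computation.** Step 1 is an explicit recursion. Step 2 is a nonconvex problem, and we do not know how to solve it in polynomial time when there are invisible orders.

**Tails.** Proposition 2 uses subgaussianity to count the zeros of an entire moment generating function. The argument does not apply to priors with only exponential tails.

## 5 Proofs of upper bounds

Since $\|\mathbf X\|_{\rm op}\le1$, all tensors $\mathbf T_s,\mathbf K$ of compatible orders satisfy
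$$\Big\|\sum_s\mathbf x_s\otimes\mathbf T_s\Big\|^2\le\sum_s\|\mathbf T_s\|^2,\qquad\sum_s\langle\mathbf K,\mathbf x_s\otimes\mathbf T_s\rangle^2\le\|\mathbf K\|^2\max_s\|\mathbf T_s\|^2. \tag{3}$$
The second inequality follows from the first by duality.

For $g\in\mathcal G_0$, the function $f(z)=\mathbb Ee^{z\beta}$ is entire and $|f(z)|\le e^{|z|^2/2}$. Schwarz's lemma gives $|f(z)-1|\le3|z|^2$ on the unit disc, so $|f|\ge1/4$ on $|z|\le1/2$. By Jensen's formula, $f$ has at most $3t^2$ zeros in $|z|\le t$. Hadamard's factorization and integration by parts then give, for $j\ge3$,
$$j\lambda_j=-\sum_{f(\zeta)=0}\zeta^{-j},\qquad\sum_{f(\zeta)=0,\ |\zeta|>t}|\zeta|^{-j}\le9t^{2-j}. \tag{4}$$
Zeros are always counted with multiplicity.

### 5.1 Accuracy of the cumulant estimates

**Lemma 8.** *Let $\sigma\le1/c_0$ and $g\in\mathcal G$. With probability at least $1-1/L$, we have $\sqrt{A_j}\,|\hat\lambda_j-\lambda_j|\le L^{3j}$ for all $j\le2J$.*

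*Proof.* Define symmetric random tensors $\mathbf W_m$ by the Taylor expansion
$$e^{\mathbf t^\top\mathbf y}/\mathbb Ee^{\mathbf t^\top\mathbf y}=\sum_{m\ge0}\langle\mathbf W_m,\mathbf t^{\otimes m}\rangle.$$
We first show that every deterministic symmetric $\mathbf T$ satisfies
$$\|\langle\mathbf T,\mathbf W_m\rangle\|_{L^2}\le C_0^m\|\mathbf T\|. \tag{5}$$
Write $\mathbf y-\mathbb E\mathbf y=\mathbf U\boldsymbol\xi$, where $\mathbf U=[\mathbf X,\sigma\mathbf I]$ and the $\xi_s$ are independent with laws in $\mathcal G_0$. Let $\pi_{s,d}=[z^d]\,e^{z\xi_s}/\mathbb Ee^{z\xi_s}$. For $d\ge1$ this variable has mean zero, and Cauchy's estimate on $|z|=1/2$ gives $\|\pi_{s,d}\|_{L^2}\le C^d$. With $\mathbf T'=(\mathbf U^\top)^{\otimes m}\mathbf T$,
$$\langle\mathbf T,\mathbf W_m\rangle=\sum_{|\alpha|=m}T'_\alpha\prod_s\pi_{s,\alpha_s},$$
where $T'_\alpha$ is the entry whose indices have multiplicities $\alpha$. Terms with different supports are orthogonal, and at most $2^m$ multi-indices share a support. Since $\|\mathbf U\|_{\rm op}\le C$, (5) follows.

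Put $\Delta_r=\hat\lambda_r-\lambda_r$. When $A_j>0$, equation (1) reads
$$\sum_{m+r_1+\dots+r_h=j}\frac{(-1)^h}{h!}\Delta_{r_1}\cdots\Delta_{r_h}\,\langle\mathbf K_j,\mathbf W_m\otimes\mathbf K_{r_1}\otimes\dots\otimes\mathbf K_{r_h}\rangle=0,$$
where $m,h\ge0$ and $r_i\ge1$. The term with $m=0$, $h=1$ is $-\Delta_jA_j$. Let $\sum'$ range over the other terms, in which every $r_i<j$. By (5), the quantities $D_j=\sqrt{A_j}|\Delta_j|$ satisfy
$$D_j\le{\sum}'Z_{m,\mathbf r}D_{r_1}\cdots D_{r_h}$$
for nonnegative random variables with $\|Z_{m,\mathbf r}\|_{L^2}\le C_0^m$. This is trivially true when $A_j=0$.

Define deterministic numbers recursively by $d_j=L\sum'C_0^md_{r_1}\cdots d_{r_h}$. By Chebyshev's inequality, $\sum'Z_{m,\mathbf r}d_{r_1}\cdots d_{r_h}>d_j$ has probability at most $L^{-2}$. A union bound and induction give $D_j\le d_j$ for all $j\le2J$, with probability at least $1-1/L$.

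Finally, let $z=1/(100C_0L^2)$ and $s_j=\sum_{i\le j}d_iz^i$. If $s_{j-1}\le1/(10L)$, then
$$s_j\le L\Big[\frac1{(1-C_0z)(1-s_{j-1})}-1-s_{j-1}\Big]\le L(2C_0z+2s_{j-1}^2)\le\frac1{10L}.$$
By induction, $d_j\le z^{-j}\le L^{3j}$. ∎

### 5.2 Proof of Proposition 2

Since $W_1\le2$ on $\mathcal G_0$, we may assume that $q$ is large in terms of $r$. Let $f_0,f_1$ be the moment generating functions. We write $\delta$ for any quantity of the form $q^{Cq}2^{-h}$. Because $h\ge q(\log q)^2$, such a quantity is smaller than every fixed power of $1/q$.

**Step 1: The small zeros nearly cancel.** Put $R=\sqrt{q/6}$. List the zeros of $f_1$ and $f_0$ in $|z|\le R$ as $z_1,\dots,z_d$, where $d\le q$. Set $e_i=1$ for zeros of $f_1$ and $e_i=-1$ for zeros of $f_0$. By (4) and the hypothesis, the sums $s_j=\sum_ie_iz_i^{-j}$ satisfy
$$|s_j|\le jq^{-j}+18R^{2-j}\le19R^{2-j},\qquad h<j\le h+q.$$
Define
$$\Sigma(z)=\sum_i\frac{e_i}{z_i-z},\qquad\Sigma_h(z)=\sum_{j=1}^hs_jz^{j-1},\qquad D(z)=\prod_i(1-z/z_i).$$
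The Taylor series of $\Sigma$ is $\sum_{j\ge1}s_jz^{j-1}$. The function $D(\Sigma-\Sigma_h)$ is a polynomial of degree less than $h+q$. It therefore consists of the terms of degree less than $h+q$ in $D(z)\sum_{h<j\le h+q}s_jz^{j-1}$. As $|z_i|\ge1/2$, its modulus is at most $\delta$ on $|z|\le R/2$.

Choose $\rho\in[R/4,R/2]$ at distance at least $R/(10q)$ from every $|z_i|$. On $|z|=\rho$ we have $|D|\ge(10q)^{-q}$, and hence $|\Sigma-\Sigma_h|\le\delta$. Integrating $z^m(\Sigma-\Sigma_h)$ around this circle gives
$$\Big|\sum_{|z_i|<\rho}e_iz_i^m\Big|\le\delta\rho^m,\qquad m\ge0. \tag{6}$$

For $b=0,1$, let $P_b$ be the monic polynomial whose roots are the zeros of $f_b$ in $|z|<\rho$. The case $m=0$ of (6) shows that $P_0$ and $P_1$ have the same degree. Expanding $\log(P_1/P_0)$ at infinity and using (6), we get $|P_1/P_0-1|\le\delta$ on $|z|=2\rho$. On that circle $|P_b|\le(3\rho)^q$, and also $|P_b(0)|\ge2^{-q}$. By the maximum principle, the polynomials $Q_b=P_b/P_b(0)$ satisfy
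$$|Q_1-Q_0|\le\delta\quad\text{on }|z|\le2\rho. \tag{7}$$

**Step 2: The remaining factor varies slowly.** On $|z|<\rho$ write $f_b=Q_be^{\chi_b}$ with $\chi_b(0)=0$. By (4), $|[z^j]\chi_b|\le3\rho^{2-j}$ for $j\ge3$. By the zero count, the first two coefficients are $O(\rho)$ and $O(\log\rho)$. Thus $|\chi_b|\le Cq\log q$ on $|z|\le\rho/2$. Put $\chi=\chi_1-\chi_0$. By (7),
$$E:=f_1-f_0e^\chi=(Q_1-Q_0)e^{\chi_1}$$
satisfies $|E|\le1$ on that disc.

On $|z|\le1/(8q)$, both $Q_b$ are within $1/2$ of $1$, so $|\log Q_1-\log Q_0|\le\delta$ there. Cauchy's estimate and the hypothesis give $|[z^j]\chi|\le2q^{-j}$ for $j<r$. Set $\Omega=\rho^{1-2/r}$, so that $2\Omega\le\rho/2$. For $|z|\le2\Omega$,
$$|\chi(z)|\le2\sum_{1\le j<r}(2\Omega/q)^j+6\rho^2\sum_{j\ge r}(2\Omega/\rho)^j\le C_r .$$

**Step 3: Smoothing.** Fix a probability density $\omega$ whose characteristic function $\hat\omega$ is smooth and supported in $[-1,1]$. Convolution with $\Omega\,\omega(\Omega\,\cdot)$ moves any law by at most $C/\Omega$ in $W_1$. The $W_1$ distance between the two smoothed priors is the $L^1$ norm of the inverse Fourier transform of
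$$\hat\omega(t/\Omega)\,\frac{f_1(\mathrm it)-f_0(\mathrm it)}t=f_0(\mathrm it)\,\hat\omega(t/\Omega)\frac{e^{\chi(\mathrm it)}-1}t+\hat\omega(t/\Omega)\frac{E(\mathrm it)}t .$$
Both $e^\chi-1$ and $E$ vanish at zero and are analytic and bounded by $C_r$ on $|z|\le2\Omega$. Apart from the factor $f_0(\mathrm it)$, each term therefore has the form $\Omega^{-1}\psi(t/\Omega)$, where $\psi$ is supported in $[-1,1]$ and $|\psi|+|\psi''|\le C_r$. Its inverse transform has $L^1$ norm at most $C_r/\Omega$. The factor $f_0(\mathrm it)$ is a convolution with $g_0$ and does not increase this norm. Hence $W_1(g_0,g_1)\le C_r/\Omega$, which is the claim. ∎

### 5.3 Proof of Proposition 3

We begin with a one-dimensional statement.

**Lemma 9.** *Fix $C_1>0$ and let $1\le a^{-2}\le J/(\log L)^2$. Let $E(\nu)=\sum_sw_sb_s^\nu$ be a finite sum with real $w_s$ and $b_s\ge0$, where $\|\mathbf w\|\le1$ and $\|\mathbf b\|\le2$. Suppose that $|E(\nu)|\le p^{-1/10}$ for at least $600a^{-2}$ integers $\nu\in[J,2J]$.*

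*Let $\mathcal C\subset\{s:b_s\ge a/3\}$ satisfy $|b_s-b_t|\ge L^{-C_1}$ for all $s\in\mathcal C$, $t\notin\mathcal C$. Then, for $p\ge p_0(C_1)$,*
$$\Big|\sum_{s\in\mathcal C}w_sb_s^\nu\Big|\le a^\nu2^{-J/2},\qquad0\le\nu\le J.$$

*Proof.* Assume $\mathcal C\ne\emptyset$. The set $\mathcal H=\{s:b_s\ge a/12\}$ has size $M\le576a^{-2}$. For $\nu\ge1$, the other indices contribute at most $2(a/12)^{\nu-1}$ to $|E(\nu)|$. Hence
$$\tilde E(\nu)=\sum_{s\in\mathcal H}w_s(6b_s/a)^\nu$$
satisfies $|\tilde E(\nu)|<\delta:=25\cdot2^{-J}/a$ at the given integers.

A nonzero real exponential sum with $M+1$ terms has at most $M$ real zeros. So $\tilde E-\delta$ and $\tilde E+\delta$ have at most $2M$ real zeros in total. If $|\tilde E|$ exceeds $\delta$ between two successive given integers, that gap contains two of these zeros. There are more than $M$ gaps, so $|\tilde E|\le\delta$ on some interval $[\nu_0,\nu_0+1]$ with $\nu_0\ge J$.

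Put $\zeta_s=(6b_s/a)^{1/M}\le12/a$ for $s\in\mathcal H$, and surround these nodes by closed discs of radius $\gamma=L^{-C_1-2}$. The discs for $\mathcal C$ lie in $\operatorname{Re}\zeta\ge1$ and are disjoint from the other discs. Define $F(\zeta)=\zeta^{-M(\nu_0-\nu)}$ on the former and $F=0$ on the latter. Then $F$ is analytic and $|F|\le1$.

By Cauchy's formula on the boundary of the union of the discs, divided differences of $F$ of order $d$ at the nodes are at most $M\gamma^{-d}$. Newton's formula therefore gives a polynomial $\sum_{m<M}Q_m\zeta^m$ that agrees with $F$ at all nodes and has $\sum_m|Q_m|\le L^{CM}$. Consequently
$$\Big|\sum_{s\in\mathcal C}w_s(6b_s/a)^\nu\Big|=\Big|\sum_{m<M}Q_m\tilde E(\nu_0+m/M)\Big|\le L^{CM}\delta\le2^{-J/2},$$
because $M\log L=o(J)$. ∎

**Proof of part (a).** The idea is that almost every long column must be nearly canceled by an opposite one. Note that $a\ge L^{-1/2}$.

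*Clusters.* Consider the $2p$ points $\pm\mathbf x_s$, each labeled by its index and sign. Join two points if their distance is at most $L^{-k-3}$, and call the connected components clusters. A cluster is *large* if it contains a point $\mathbf z$ with $\|\mathbf z\|\ge a$.

Every point within $a/2$ of such a $\mathbf z$ has inner product at least $a/2$ with $\mathbf z/\|\mathbf z\|$. Since $\|\mathbf X\|_{\rm op}\le1$, there are at most $4a^{-2}\le4L$ of these points, too few for a path to leave the ball. A large cluster therefore has at most $4L$ points and diameter at most $4L^{-k-2}$. It contains at most one of $\pm\mathbf x_s$ for each $s$. Its *charge* is the sum of its signs.

Call column $s$ *small* if the cluster of $+\mathbf x_s$ is not large. Otherwise call it *neutral* or *charged*, according to whether the charge of that cluster is zero or not.

*Neutral columns.* These can be split into pairs $\{s,t\}$ with $\|\mathbf x_s+\mathbf x_t\|\le4L^{-k-2}$. Since $k$ is odd, a pair contributes $\mathbf x_s^{\otimes k}-(-\mathbf x_t)^{\otimes k}$ to $\mathbf K_k$. Telescoping and applying (3), we see that their total contribution has norm at most $4k\sqrt p\,L^{-k-2}$.

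*Test vectors.* Let $i$ be charged, let $\Gamma$ be the cluster of $+\mathbf x_i$, and put $\bar{\mathbf x}_i=\mathbf x_i/\|\mathbf x_i\|$. The set $Y$ of points with $\langle\bar{\mathbf x}_i,\mathbf z\rangle\ge a/2$ contains $\Gamma$ and has size at most $4L$. Let $\mathbf G$ be a standard Gaussian vector in the span of $Y$, and set $\mathbf u_i=\bar{\mathbf x}_i+L^{-2}\mathbf G$.

With probability $1-o(1)$ we have $\|L^{-2}\mathbf G\|\le a/10$. Then $\langle\mathbf u_i,\mathbf z\rangle$ is at least $0.8a$ on $\Gamma$ and at most $0.6a$ outside $Y$. For each $\mathbf z\in\Gamma$ and $\mathbf z'\in Y\setminus\Gamma$, the event $|\langle\mathbf u_i,\mathbf z-\mathbf z'\rangle|\le L^{-k-8}$ has probability at most $L^{-3}$. By a union bound, we can fix $\mathbf u_i$ with $\|\mathbf u_i\|\le2$ such that
$$\langle\mathbf u_i,\mathbf z\rangle\ge0.8a,\qquad|\langle\mathbf u_i,\mathbf z-\mathbf z'\rangle|\ge L^{-k-8}\qquad(\mathbf z\in\Gamma,\ \mathbf z'\notin\Gamma). \tag{8}$$
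For nonzero small columns put $\mathbf u_i=\bar{\mathbf x}_i$. For all remaining columns put $\mathbf u_i=0$.

Let $E_i(\nu)=\sum_sH_{is}|\langle\mathbf u_i,\mathbf x_s\rangle|^\nu$. For odd $j$,
$$E_i(j-1)=\langle\mathbf K_j,\mathbf x_i\otimes\mathbf u_i^{\otimes(j-1)}\rangle,$$
so (3) gives $\sum_iE_i(j-1)^2\le4^jA_j$. Call $i$ *regular* if $|E_i(j-1)|\le p^{-1/10}$ for all $j\in\mathcal I$. At most $2J\,16^Jp^{0.7}\le p^{0.8}$ columns are irregular. For regular $i$, Lemma 9 applies to $E_i$.

*Charged columns.* Suppose that a charged column $i$ is regular. Let $\mathcal C$ be the set of indices occurring in its cluster. By (8) and Lemma 9 with $\nu=0$, we have $|\sum_{s\in\mathcal C}H_{is}|\le2^{-J/2}$. But this sum equals the charge times $\|\mathbf x_i\|^2$, up to $O(L^{-k-1})$, so its modulus is at least $a^2/2$. This is a contradiction.

Thus at most $p^{0.8}$ columns are charged, and by (3) their contribution to $\mathbf K_k$ has norm at most $p^{0.4}$. Adding the neutral columns,
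$$\Big\|\mathbf K_k-\sum_{s\text{ small}}\mathbf x_s^{\otimes k}\Big\|\le\sqrt p\,L^{-k}. \tag{9}$$
By (3), the sum over small columns has norm at most $\sqrt p\,a^{k-1}$. This proves (a).

**Proof of part (b).** Take $a^{-2}=J/(\log L)^2$. Since $|\mathcal I\cap(J,2J]|\ge\lfloor J/q\rfloor\ge600a^{-2}$, the preceding argument applies. We now improve the bound for the small columns.

Fix a regular nonzero small column $i$, and put $b_s=|\langle\bar{\mathbf x}_i,\mathbf x_s\rangle|$. At most $9L$ of the $b_s$ are at least $a/3$. So $[a/3,a]$ contains an interval of length $L^{-2}$ that is free of them. Let $\mathcal C$ index the $b_s$ above this interval, and define
$$\Phi(z)=\sum_{s\notin\mathcal C,\ b_s>0}H_{is}(b_s/a)^{z+1}.$$
On $\operatorname{Re}z\ge0$, Cauchy–Schwarz gives $|\Phi|\le\|\mathbf x_i\|/a\le1$. Lemma 9 gives
$$|a^{1-j}E_i(j-1)-\Phi(j-2)|\le2^{-J/2},\qquad2\le j\le J. \tag{10}$$
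In particular, $|\Phi|\le2^{1-J/2}$ on the set $\mathcal Z=\{j-2:j\in\mathcal I,\ k<j\le\sqrt J\}$.

Let $x=k-2\ge1$ and $\mathcal B(z)=\prod_{\zeta\in\mathcal Z}(\zeta-z)/(\zeta+z)$. Apply the residue theorem to $\Phi(z)/[\mathcal B(z)(z^2-x^2)]$ in the right half-plane. Since $|\mathcal B|=1$ on the imaginary axis,
$$\frac{|\Phi(x)|}{2x\,\mathcal B(x)}\le\frac1{2x}+\sum_{\zeta\in\mathcal Z}\frac{|\Phi(\zeta)|}{|\mathcal B'(\zeta)|}.$$
The last sum is $o(1)$, because $|\mathcal B'(\zeta)|\ge(2\sqrt J)^{-\sqrt J}$. By hypothesis, $\sum_{\zeta\in\mathcal Z}1/\zeta\ge q^{-1}\log\sqrt J-C_q$. Hence
$$|\Phi(x)|\le2\mathcal B(x)\le2\exp\Big(-2\sum_{\zeta\in\mathcal Z}1/\zeta\Big)\le C_qJ^{-1/q}.$$

As $S_{i,k}=\|\mathbf x_i\|^{k-1}E_i(k-1)$, (10) yields $|S_{i,k}|\le C_qa^{2k-2}J^{-1/q}$. For irregular columns we use $|S_{i,k}|\le1$. By (9),
$$A_k\le\sum_{i\text{ small}}S_{i,k}+\sqrt{pA_k}\,L^{-k}.$$
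Therefore
$$A_k\le C_q\,p\,a^{2k-2}J^{-1/q}+2p^{0.8}+pL^{-2k}=p\,L^{-(k-1)-1/q+o(1)},$$
which proves (b). ∎

### 5.4 Completing the proof of Theorem 1

The mean estimate $\hat\lambda_1=\mathbf 1^\top\mathbf X^\top\mathbf y/A_1$ is unbiased, with variance at most $(1+\sigma^2)/A_1\le C/N$. In particular, $\mathbb EW_1(\hat g,g)\le C$ always.

On the event of Lemma 8, the centered version of $g$ has objective at most $1$ in Step 2. Hence every visible order $2\le j\le2J$ satisfies
$$|\lambda_j(\tilde g)-\lambda_j(g)|\le2L^{6J}p^{-1/4}\le L^{-2J}.$$
Suppose that the orders $2,\dots,k+1$ are visible, and so are all orders in some interval $(h,h+q]$ with $q(\log q)^2\le h\le2J-q$. Then Proposition 2 with $r=k+2$ gives
$$\mathbb EW_1(\hat g,g)\le Cq^{-k/(2k+4)}+2/L+C/\sqrt N. \tag{11}$$

For even $j$, convexity and $\operatorname{Tr}\mathbf H\ge A_2$ give
$$A_j\ge\sum_iH_{ii}^j\ge p\,(c_0/B)^j. \tag{12}$$
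So if $B\le L$, all even orders up to $2J$ are visible. The odd orders up to $k$ are visible by Assumption 1. It remains to find a visible run.

(a) Define $a$ by $8a^{2k-2}=(c_0/B)^k$, so that $a^{-2}=CB^{k/(k-1)}$. If $a^{-2}>J/(\log L)^2$, the claim is trivial. Otherwise $B\le L$, and Proposition 3(a) shows that fewer than $600a^{-2}$ orders in $(J,2J]$ are invisible. That interval therefore contains a visible run of length $q=\lfloor Ja^2/(\log L)^2\rfloor\ge1$. Since $J\ge q(\log q)^2$, (11) gives the result.

(b) We may assume $\epsilon\le1/(4k)$, so that $B\le L$. Put $q=\lfloor1/(4k\epsilon)\rfloor$. Assumption 1 gives $A_k\ge c_0^k\,pL^{-(k-1)-k\epsilon}$, which exceeds the bound in Proposition 3(b) for large $p$. So a visible run of length $q$ exists in the required range, and (11) applies. ∎

### 5.5 Proof of Proposition 4

Even orders are covered by (12). Let $j=3+2h$, and put
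$$\ell=\|\mathbf x_s\|^2\ge c_0/B,\qquad\gamma=A_3/(2p)\ge\tfrac12(c_0/B)^3.$$
Let $\boldsymbol\Pi_i$ be the orthogonal projection onto the span of $\{\mathbf x_s:|H_{is}|\ge\gamma\}$. Its rank is at most $\gamma^{-2}$. By (3), the tensor $\mathbf T=\sum_i\mathbf x_i^{\otimes3}\otimes\boldsymbol\Pi_i^{\otimes h}$ has $\|\mathbf T\|^2\le p\gamma^{-2h}$. Since $A_2\le p$,
$$\langle\mathbf T,\mathbf K_j\rangle=\sum_{i,s}H_{is}^3\|\boldsymbol\Pi_i\mathbf x_s\|^{2h}\ge\ell^h(A_3-\gamma A_2)\ge\ell^h\gamma p .$$
Cauchy–Schwarz gives $A_j\ge p\gamma^2(\ell\gamma)^{j-3}\ge p\,(c_0/(2B))^{4j}$. If $B=p^{o(1)}$, every fixed order is eventually visible. Then (11) holds eventually for every fixed $q$, and consistency follows. ∎

## 6 Proofs of lower bounds

### 6.1 Proof of Theorem 5

**The priors.** Fix an odd $q\ge3$. In case (b), take $q>12\max(k,1/\epsilon)$. Let $g_\pm$ have density
$$1+\eta\big[\pm2^q\mathrm{He}_q(2x)+4^q\mathrm{He}_{2q}(2x)\big]$$
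with respect to $\mathcal N(0,1/4)$, where $\mathrm{He}_q$ is the monic Hermite polynomial. The bracket is bounded below, so this is a probability density for small $\eta>0$. The two laws are distinct mirror images, with moment generating functions
$$f_\pm(z)=e^{z^2/8}\big(1\pm\eta z^q+\eta z^{2q}\big).$$
For small $\eta$ we have $f_\pm(t)\le e^{t^2/4}$ on the real line. Near zero, $\log(f_+/f_-)$ is an odd power series in $z^q$. So the cumulants of $g_+$ and $g_-$ differ only at odd multiples of $q$.

For a unit row $\mathbf v$, let $U_\pm$ denote $\mathbf v^\top\boldsymbol\beta$ under $g_\pm$, and let $Z\sim\mathcal N(0,1)$ be independent. Expanding the densities in Hermite polynomials and applying Cauchy–Schwarz, as in [WY20], gives
$$4\,\mathrm{TV}(U_++Z,\,U_-+Z)^2\le\sum_{j\ge1}\frac{(\mathbb EU_+^j-\mathbb EU_-^j)^2}{j!},\qquad\frac{(\mathbb EU_\pm^j)^2}{j!}\le e\sqrt j\,2^{-j}. \tag{13}$$
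The second bound follows from Cauchy's estimate for $|\mathbb Ee^{zU_\pm}|\le e^{|z|^2/4}$ and Stirling's formula.

**Case (a).** Use one unit row with $\lfloor p/2\rfloor$ equal entries and $\lfloor N/4\rfloor$ rows $(1,-1)/\sqrt2$, on disjoint supports. All other entries are zero. By (2), $A_1=\lfloor p/2\rfloor$ and $A_2\ge N/4$. Only the first row distinguishes the priors. For that row, the moments of $U_+$ and $U_-$ converge to the same Gaussian moments. The series in (13) therefore tends to zero by dominated convergence.

For case (b) we need a row that is strongly asymmetric at low orders but cancels many multiples of $q$.

**Lemma 10.** *Let $q$ be odd. For every sufficiently large $m$, there is a unit vector $\mathbf v\in\mathbb R^{3m}$ such that*
$$\sum_sv_s^{hq}=0\quad\text{for odd }h<2m,\qquad\sum_sv_s^j\ge\frac{m^{1-6j/q}-1}{(3m)^{j/2}}\quad\text{for odd }j\le q/6.$$

*Proof.* Put $\gamma=m^{-6}$ and
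$$\tau(x)=\frac{(x+\gamma)^m-(x-\gamma)^m}{(x+\gamma)^m+(x-\gamma)^m}.$$
This function is odd and is $O(1/x)$ at infinity. Let $T_{2m}$ be the Chebyshev polynomial, let $V$ be the polynomial part of $T_{2m}\tau$ at infinity, and set $Q=T_{2m}+V$.

The ellipse $\mathcal E=\{(\zeta+\zeta^{-1})/2:|\zeta|=1+1/m\}$ has distance at least $1/(4m^2)$ from $[-1,1]$, and $|T_{2m}|\le e^2$ on it. On and outside $\mathcal E$, the function $\tau$ is analytic and $O(m^{-3})$. So for $x\in[-1,1]$,
$$|V(x)|=\Big|\frac1{2\pi\mathrm i}\oint_{\mathcal E}\frac{T_{2m}(w)\tau(w)}{w-x}\,dw\Big|\le\frac Cm<1 .$$
Hence $Q$, which has degree $2m$, has exactly one root between each pair of consecutive points $\cos(i\pi/(2m))$, $0\le i\le2m$. Let $u_1,\dots,u_{3m}$ be these roots together with $m$ copies of $\gamma$.

At infinity, $Q=T_{2m}(1+\tau)+O(1/x)$. Since $(1+\tau)/(1-\tau)=(x+\gamma)^m/(x-\gamma)^m$,
$$\prod_s\frac{x-u_s}{x+u_s}=\frac{(x-\gamma)^mQ(x)}{(x+\gamma)^mQ(-x)}=1+O(x^{-2m-1}).$$
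Taking logarithms shows that $\sum_su_s^h=0$ for odd $h<2m$.

Let $\mathbf v$ be the vector of real $q$th roots $u_s^{1/q}$, divided by its norm. That norm is at most $\sqrt{3m}$. For odd $j$, the function $u\mapsto u^{j/q}$ is odd and increasing. The roots of $Q$ interlace a symmetric grid with endpoints $\pm1$, so the sum of this function over the roots lies in $[-1,1]$. The copies of $\gamma$ contribute $m^{1-6j/q}$. ∎

**Case (b).** Here $B\to\infty$ and $N=n$. Take $m=\lceil2L\rceil$. On disjoint supports, use
$$n'=\lfloor\min\{n/2,\ p/(6m)\}\rfloor$$
copies of the row of Lemma 10 and $\lfloor n/2\rfloor$ copies of $(1,-1)/\sqrt2$. All other entries are zero.

For even $j$, (2) gives $A_j\ge2^{-j}n$, which suffices because $pB^{-j}\le n$. For odd $j\le k$,
$$A_j\ge\frac{c\,p}{\max(B,m)}\,m^{2-j-12j/q}.$$
We claim that this exceeds $pB^{-j}$ for large $p$.

- If $B\le m$, we need $B\ge Cm^{1-1/j+12/q}$. This holds because $j\le k$ and $12/q<\epsilon$.
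- If $B>m$, we need $B^{j-1}\ge Cm^{j-2+12j/q}$. This holds because $12k/q<1$.

For $j=1$ the claim says $A_1\ge n$. Thus Assumption 1 holds.

The rows $(1,-1)/\sqrt2$ give the same law under both priors. For the other rows, the first $2m$ cumulants of $U_+$ and $U_-$ agree, and hence so do their first $2m$ moments. By (13) and independence,
$$\mathrm{TV}(P_{g_+}(\mathbf y),P_{g_-}(\mathbf y))\le Cp\,m^{1/4}2^{-m}\to0.\qquad∎$$

### 6.2 Proof of Theorem 6

**The design.** Let $r=k+2$, and let $\mathbf v$ be the unit vector in the direction $(1,1,-2^{1/r})$. Then $\sum_sv_s^r=0$. Use $\lfloor N/3\rfloor$ copies of $\mathbf v$ on disjoint supports, and zeros elsewhere. For $j<r$,
$$\sum_sv_s^j\ge2^{-j}\big(2-2^{j/(j+2)}\big)\ge\frac{2^{1-j}}{j+2}.$$
By (2), $A_j\ge36^{-j}N$ for $j\le k_0$, and $A_2=\lfloor N/3\rfloor$. So Assumption 1 holds.

**The priors.** We place a bump in the characteristic function at a frequency $\Omega$, and rotate its phase by means of the invisible $r$th cumulant.

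Let $R=\sqrt{C_2L}$, with $C_2$ chosen below. Let $\theta=\vartheta R^{2-r}$, where $\vartheta=\vartheta(r)>0$ is so small that $|(\theta z^r)''|\le1/100$ on $|z|\le3R$. Define $\Omega$ by $\theta\Omega^r=\pi/2$. Then $\Omega\asymp R^{1-2/r}\asymp L^{k/(2k+4)}$. Put
$$F(z)=e^{\theta z^r}\Big[e^{z^2/2}+\eta e^{(z-\mathrm i\Omega)^2/8}+\eta e^{(z+\mathrm i\Omega)^2/8}\Big],\qquad G(x)=\frac1{2\pi\mathrm i}\int_{\mathrm i\mathbb R}F(z)e^{-zx}\,dz .$$
Since $r$ is odd, $G$ is a real Schwartz function. We claim that, for a small constant $\eta>0$ and large $R$,
$$0\le G(x)\le Ce^{-x^2/4}\quad(|x|\le R/20),\qquad\int_{|x|>R/20}|G|\le e^{-cR^2}, \tag{14}$$
with constants that do not depend on $C_2$.

Write $G=G_1+2\eta\operatorname{Re}G_2$, where $G_1$ and $G_2$ come from the first two exponentials in the bracket. First let $|x|\le R/20$.

*The term $G_1$.* Put $\Lambda(z)=z^2/2+\theta z^r$. There is a real $z_0$ with the sign of $x$ such that $\Lambda'(z_0)=x$ and $|z_0|\le1.02|x|$. Move the part $|\operatorname{Im}z|\le R$ of the contour to $\operatorname{Re}z=z_0$. The horizontal segments and the unmoved tails contribute $O(Re^{-0.4R^2})$. On the vertical segment,
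$$\Lambda(z_0+\mathrm it)-(z_0+\mathrm it)x=\Lambda(z_0)-z_0x-\tfrac12t^2(1+\kappa(t)),\qquad|\kappa(t)|\le\tfrac1{100}.$$
The integral of $e^{-t^2(1+\kappa(t))/2}$ over $[-R,R]$ is within $0.1$ of $\sqrt{2\pi}$. Also, $\Lambda(z_0)-z_0x$ lies between $-x^2/1.98$ and $-x^2/2.02$. Thus
$$ce^{-x^2}\le G_1(x)\le Ce^{-x^2/4}.$$

*The term $G_2$.* Write $z=\mathrm i\Omega+w$. The number $\theta(\mathrm i\Omega)^r$ is imaginary, while $r\theta(\mathrm i\Omega)^{r-1}$ is real and $O(1/\Omega)$. Taylor's formula gives, for $|w|\le2R$,
$$\operatorname{Re}\theta z^r\le C|\operatorname{Re}w|/\Omega+|w|^2/200.$$
Move the part $|\operatorname{Im}w|\le R$ of the contour to $w=4x+\mathrm it$. There the exponent has real part at most $-1.9x^2+|x|-0.12t^2$. The rest of the contour contributes $O(Re^{-0.1R^2})$. Hence $|G_2(x)|\le Ce^{-x^2}$, and the first part of (14) follows for small $\eta$.

*The tails.* For $|x|>R/20$, use the contours chosen for $\operatorname{sign}(x)R/20$. They lie in the half-plane $x\operatorname{Re}z\ge0$, so the integrands only decrease in modulus. This gives $|G(x)|\le e^{-cR^2}$. Two integrations by parts on the imaginary axis also give $|G(x)|\le R^C/x^2$. Integrating the smaller of these bounds completes the proof of (14).

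Let $g_+$ be the probability density proportional to $G\,\mathbf 1_{[-R/20,R/20]}$, and let $g_-$ be its mirror image. With $\bar G=G/F(0)$, (14) gives $\|g_+-\bar G\|_1\le Ce^{-cR^2}$.

**Indistinguishability.** The image of the signed measure $\bar G^{\otimes3}$ under $\boldsymbol\beta\mapsto\mathbf v^\top\boldsymbol\beta$ has Fourier transform $F(0)^{-3}\prod_sF(\mathrm iv_st)$. This is even in $t$, because $\sum_sv_s^r=0$ and the bracket in $F$ is even. So $\bar G$ and its mirror image have the same image measure. Consequently
$$\mathrm{TV}(P_{g_+}(\mathbf y),P_{g_-}(\mathbf y))\le Cpe^{-cR^2}\le\tfrac12$$
once $C_2$ is large enough.

**Separation.** Since $\theta\Omega^r=\pi/2$, we have $|F(\mathrm i\Omega)-F(-\mathrm i\Omega)|\ge2\eta$. The characteristic functions of $g_+$ and $g_-$ therefore differ by at least $\eta$ at $\Omega$. As $x\mapsto e^{\mathrm i\Omega x}$ is $\Omega$-Lipschitz, $W_1(g_+,g_-)\ge\eta/\Omega$.

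By (14), rescaling both priors by a constant factor places them in $\mathcal G$. This does not affect the indistinguishability argument. Le Cam's two-point bound now gives a risk of at least $c/\Omega\ge cL^{-k/(2k+4)}$. ∎

## References

[AT87] F. Avram and M. Taqqu. Noncentral limit theorems and Appell polynomials. *Ann. Probab.* 15, 1987.

[Bel03] D. Belomestny. Constraints on distributions imposed by properties of linear forms. *ESAIM Probab. Stat.* 7, 2003.

[DM13] J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* 122, 2013.

[DWYZ23] N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 2023.

[EF21] A. Eremenko and A. Fryntov. Stability in the Marcinkiewicz theorem. *J. Math. Phys. Anal. Geom.* 17, 2021.

[FGSW23] Z. Fan, L. Guan, Y. Shen and Y. Wu. Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

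[FSWW26] Z. Fan, Y. Shen, H. Wang and Y. Wu. Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

[HZ26] Q. Han and C.-H. Zhang. Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

[KLR73] A. Kagan, Yu. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics.* Wiley, 1973.

[LD26] S. Lee and N. Deb. Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

[Mar39] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44, 1939.

[MP87] P. McCullagh and D. Pregibon. k-statistics and dispersion effects in regression. *Ann. Statist.* 15, 1987.

[MS19] M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

[MSS23] S. Mukherjee, B. Sen and S. Sen. A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

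[Rud87] W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[Tur84] P. Turán. *On a New Method of Analysis and Its Applications.* Wiley, 1984.

[WY20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
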